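# Linear system security: list correction of moving attacks above the Nyquist density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time linear time-invariant systems whose attacker may switch sensors at every instant and may forge most of the samples. Assume that the poles are nonzero and satisfy $|\arg\lambda|\le\pi\vartheta$ with $\vartheta<1$. Assume also that an output is noise-free and that its recurrence and initial values are specified by $b$ bits, over $\mathbb Q$ or a fixed real number field. For fixed $\vartheta$ and $\varepsilon>0$, we give a deterministic polynomial-time algorithm that reads $T\ge b^C$ samples and returns a list containing that output whenever at least $(\vartheta+\varepsilon)T$ samples are genuine. It needs neither their positions nor the recurrence. The threshold $\vartheta$ is sharp over a suitable number field. For maximally secure systems this gives list correction arbitrarily close to the worst-case detection threshold, which is twice the threshold for unique correction. The constant $C$ depends on $\varepsilon$ and is very large.

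## I. Introduction

The sensors of a cyber-physical system often report over a shared network. An intruder in that network can alter individual messages, so there may be no sensor whose whole record can be trusted.

Tang, Kuijper, Chong, Mareels and Leckie [1] regard the behaviour of a linear system as an error-correcting code. Its minimum distance is the security index $\delta$. They detect attacks on fewer than $\delta$ sensors, and they correct attacks on fewer than $\delta/2$ sensors by a majority vote of observers. As in [2], [3], the attacked sensors are fixed, and each observer needs an unbroken run of genuine samples. Moving attacks are treated in [4], and recurrences with scattered errors in [5].

This paper asks how few genuine samples an efficient decoder needs. If the poles satisfy $|\arg\lambda|\le\pi\vartheta$, then $\vartheta$ is the ratio of the Nyquist rate to the sampling rate. A fraction $\vartheta$ of the samples can fail to determine an output even when their positions are known. Our main result, Theorem VII.2, shows that any fixed larger fraction suffices for polynomial-time *list* correction, although the positions are unknown and all other samples are adversarial. For positive real poles, any fixed positive fraction suffices.

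The exact result concerns noise-free outputs with a finite description, and the window is polynomial in the length of that description. Corollary VII.4 gives an approximate statement for bounded real initial states. A list is unavoidable, since an attacker who holds most samples can simulate a second trajectory.

The proof starts from the hidden-derivative interpolation of Brakensiek, Chen, Putterman, Zhang and Zheng [7] for Reed–Solomon codes. There a degree count gives an exact differential equation for the message. Outputs of linear systems are not polynomials, and we obtain only an approximate equation on part of the window. We show how to list its relevant approximate solutions, and then how to recover the modes exactly without exponential growth of the list.

Sections II and III fix the notation and the problem, and Section IV treats feasibility. Section V develops the differential equation, which Section VI applies to band-limited signals. Section VII contains the correction algorithms and a comparison with earlier work. Section VIII shows sharpness, and Section IX concludes.

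## II. Notation

- $\mathbb Z_+=\{0,1,\dots\}$, and $\sigma$ is the shift, $\sigma y(t)=y(t+1)$.
- $\operatorname{wt}_T(y)$ is the number of pairs $(i,t)$ with $0\le t<T$ and $y_i(t)\ne0$.
- We fix rationals $\vartheta\in[0,1)$ and $\varepsilon\in(0,1-\vartheta]$, and a real number field $\mathbb K$, for instance $\mathbb Q$. Constants may depend on these.
- Algorithms are deterministic and time is counted in bit operations. Polynomials are written densely.
- $\|f\|_I$ is the supremum of $|f|$ on $I$.
- For a polynomial $Q(z,Y_0,\dots,Y_d)$, put $Q[F]=Q(z,F,F',\dots,F^{(d)})$. We write $\|Q\|_I$ for the largest $\|q\|_I$, where $q(z)$ runs over the coefficients of the monomials in $Y$.

We use the following standard results.

- **Polynomial inequalities** [11]. Let $\deg q\le s$. On an interval $I$ of length one, $\|q'\|_I\le2s^2\|q\|_I$ (Markov). For a measurable subset $E$ of an interval $J$, $\|q\|_J\le(4|J|/|E|)^s\|q\|_E$ (Remez). Every coefficient of $q$ has modulus at most $3^s\|q\|_{[-1,1]}$ (Bernstein).
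- **Cylindrical decomposition** [12, Ch. 11]. In a fixed number of real variables, a cylindrical decomposition adapted to given rational polynomials can be computed in polynomial time, with an algebraic point in every cell. The number of cells is polynomial in the number and degrees of the polynomials.
- **Lattice reduction and factorization** [13], [15]. In a rational lattice of rank $s$, a nonzero vector within a factor $2^s$ of the shortest can be found in polynomial time. Polynomials over $\mathbb K$ can be factored in polynomial time.

## III. Problem statement

**Definition III.1 (Scalar trajectory).** A *scalar trajectory* is a signal $u:\mathbb Z_+\to\mathbb R$ with $a(\sigma)u=0$ for a monic polynomial $a$ with $a(0)\ne0$. Take $a$ of least degree. This degree is the *order* of $u$, and the roots of $a$ are its *poles*. Thus
$$u(t)=\sum_\lambda p_\lambda(t)\lambda^t \tag{1}$$
with polynomials $p_\lambda$, whose coefficients we call the *coefficients of $u$ at $\lambda$*.

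We say that $u$ has *band* $\vartheta$ if all its poles satisfy $|\arg\lambda|\le\pi\vartheta$. With principal logarithms, (1) then extends $u$ to an entire function that is real on $\mathbb R$. If $u$ takes values in $\mathbb K$, its *size* is the total bit length of $a$ and of its first $\deg a$ values.

Consider a system with $N$ outputs,
$$\Sigma:\quad R(\sigma)y=0,\qquad R\in\mathbb K[\xi]^{N\times N}.$$
We assume that $\det R$ has degree $n\ge1$ and that its roots are nonzero with $|\arg\lambda|\le\pi\vartheta$. Let $\mathcal B$ be the behaviour, that is, the set of solutions. Every component of a solution is annihilated by $\det R(\sigma)$, so it has band $\vartheta$ and order at most $n$.

**Definition III.2 (Security index [1]).** The security index $\delta$ is the least number of nonzero components of a nonzero $y\in\mathcal B$. The system is *maximally secure* if $\delta=N$.

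We receive $r=y+\eta$ at times $0,\dots,T-1$, where $y\in\mathcal B$. No restriction is placed on the positions or magnitudes of the nonzero samples of the attack $\eta$. In algorithmic statements, $r$ takes values in $\mathbb K$.

**Definition III.3 (Target).** Given $b\ge2$ and a scalar received signal $r$, a *target* is a scalar trajectory of band $\vartheta$ and size at most $b$ that agrees with $r$ at $(\vartheta+\varepsilon)T$ or more instants.

Our aim is to list all targets, and then to use these lists to correct attacks on $\Sigma$.

## IV. Attack detection/correction feasibility

The next lemma is a known type of bound, proved by Voorhoeve's method [9]. See [10] for its use in sampled observability.

**Lemma IV.1.** A nonzero scalar trajectory $v$ of order $n$ and band $\vartheta$ has at most $n-1+\vartheta|J|$ zeros in a real interval $J$.

*Proof.* By an arbitrarily small enlargement, assume that the endpoints of $J$ are not zeros. List the logarithms $\omega_j$ of the poles with multiplicity, so that their imaginary parts satisfy $c_1\le\dots\le c_n=-c_1$. Put $f_1=v$ and $f_{j+1}=f_j'-\omega_jf_j$. On a segment $J-is$ with $s>0$ that avoids the zeros of $f_1,\dots,f_n$, put
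$$A_j(c)=\int\big|\operatorname{Im}(f_j'/f_j)-c\big|\,dx .$$
Then $A_n(c_n)=0$. For $j<n$, let $q=f_{j+1}/f_j=f_j'/f_j-\omega_j$. The continuous function $|\operatorname{Arg}q|$ takes values in $[0,\pi]$. Wherever $\operatorname{Im}q\ne0$, its derivative is
$$\operatorname{sgn}(\operatorname{Im}q)\big(\operatorname{Im}(f_{j+1}'/f_{j+1})-c_j\big)-|\operatorname{Im}q| .$$
Either $\operatorname{Im}q$ has finitely many zeros or $A_j(c_j)=0$. In both cases
$$A_j(c_j)\le A_{j+1}(c_j)+\pi\le A_{j+1}(c_{j+1})+(c_{j+1}-c_j)|J|+\pi .$$
Summing gives $\int\operatorname{Im}(v'/v)\,dx\le c_n|J|+(n-1)\pi$. As $s\downarrow0$, the left side tends to $\pi$ times the number of zeros in $J$. ∎

**Corollary IV.2.** Let $v$ have band $\vartheta$ and order at most $n$. Let $A,\varrho>0$, and let $0\le T_0<T$ be integers. If $|v(t)|\le A\varrho^t$ for more than $\vartheta T+n+1$ integers in $[T_0,T)$, then this inequality holds throughout some interval $[x,x+1]\subseteq[T_0,T]$.

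*Proof.* Otherwise there are $A'>A$ and points $x_t\in(t,t+1)$, for $T_0\le t<T$, with $|v(x_t)|>A'\varrho^{x_t}$. Each of the given integers $t>T_0$ yields two zeros of $(v(z)-A'\varrho^z)(v(z)+A'\varrho^z)$ in $(x_{t-1},x_t)$. By Lemma IV.1, each factor has at most $n+\vartheta T$ zeros in $[0,T]$, a contradiction. ∎

**Theorem IV.3 (Capability against moving attacks).** Put $d_T=\delta((1-\vartheta)T-n)$. If $0<\operatorname{wt}_T(\eta)<d_T$, then $r$ coincides with no element of $\mathcal B$ on the window, so the attack is detectable. At most one $y\in\mathcal B$ satisfies $\operatorname{wt}_T(r-y)<d_T/2$.

*Proof.* A nonzero element of $\mathcal B$ has at least $\delta$ nonzero components. By Lemma IV.1 its weight is at least $d_T$. Both assertions follow by linearity. ∎

**Remark IV.4.** For long windows there are three regimes for the average number of attacked sensors per instant.

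- Below $\delta(1-\vartheta)/2$, the correction is unique.
- Between $\delta(1-\vartheta)/2$ and $\delta(1-\vartheta)$, attacks are detectable but uniqueness can fail. Our lists cover this range as well.
- From $\delta(1-\vartheta)$ onwards, infinitely many trajectories can fit the data (Section VIII).

## V. A differential key equation

The first lemma is the hidden-derivative construction of [7], which extends the interpolation step of Guruswami and Sudan [6]. We prove the version that we need.

**Lemma V.1 (Interpolation).** For every $\mu\in(0,1)$ there are integers $d,m\ge1$ with the following property. Given rational values $f_t$ at $s\ge1$ distinct integers $t$, one can compute in polynomial time a nonzero $Q\in\mathbb Q[z,Y_0,\dots,Y_d]$ such that
$$\deg_zQ\le\mu ms,\qquad \deg_YQ\le(1+\mu)m,$$
and $Q[F]$ vanishes to order at least $m$ at $t$ whenever $F$ is analytic near $t$ and $F(t)=f_t$.

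*Proof.* For $\beta\in\mathbb Z_+^d$, write $Y^\beta=Y_1^{\beta_1}\cdots Y_d^{\beta_d}$, $|\beta|=\sum\beta_j$ and $w(\beta)=\sum j\beta_j$. Put
$$H_d=\sum_{j=1}^d\frac1j,\qquad W=\frac{(1+\mu/4)(d+1)m}{H_d}.$$
We allow the monomials $Y_0^iY^\beta$ with $i\le\mu m/2$, $w(\beta)\le W$ and $|\beta|\le(1+\mu/2)m$. Let $U$ be their number.

Put $X=z-t$. If $F(t)=f_t$, then Taylor expansion about $z$ gives
$$F(z)=f_t-\sum_{j=1}^d\frac{(-X)^j}{j!}F^{(j)}(z)+X^{d+1}E(z)$$
with $E$ analytic near $t$. It therefore suffices that $Q$ become divisible by $X^m$ under the formal substitution
$$z=t+X,\qquad Y_0=f_t-\sum_{j=1}^d\frac{(-X)^j}{j!}Y_j+X^{d+1}E .$$
Every new factor $Y_j$ carries $X^j$, and every factor $E$ carries $X^{d+1}$. So a resulting monomial $X^aE^{a'}Y^\beta$ with $a<m$ has $a'<m/(d+1)$ and $w(\beta)\le W+m$. Let $\mathcal N(W)$ count the $\beta$ with $w(\beta)\le W$. Each $t$ then imposes at most
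$$V=m\lceil m/(d+1)\rceil\,\mathcal N(W+m)$$
homogeneous linear conditions.

Fix $d$ and let $m\to\infty$, so that lattice counts are asymptotic to volumes. On the real simplex $\beta\ge0$, $w(\beta)\le W$, the mean of $|\beta|$ is $WH_d/(d+1)=(1+\mu/4)m$. Hence $|\beta|\le(1+\mu/2)m$ on at least a fraction $\mu/6$ of it. Also
$$\frac{\mathcal N(W+m)}{\mathcal N(W)}\to(1+m/W)^d\le(ed)^{1/(1+\mu/4)} .$$
Therefore
$$\limsup_{m\to\infty}\frac V{mU}\le\frac{12}{\mu^2}\cdot\frac{(ed)^{1/(1+\mu/4)}}{d+1}.$$
The right side tends to zero as $d\to\infty$. Choose $d$ and then $m$ so that $V\le\mu mU$. Allowing degree $\lfloor\mu ms\rfloor$ in $z$ gives more than $\mu msU\ge sV$ unknowns. Gaussian elimination finds a nonzero solution. ∎

The next lemma takes the place of the degree count used for polynomial codes. It is essential that its constant $c$ does not depend on $m$.

**Lemma V.2 (Zeros above the Nyquist density).** For $\epsilon\in(0,1/3)$ there is $c\in(0,1)$ such that the following holds for all large integers $L$. Let $3\epsilon\le\alpha\le1$, and let $G$ consist of at least $2\alpha L$ integers in $[-L,L)$. Then there is an interval $I\subseteq[-L,L)$ with
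$$|I|\ge cL,\qquad |G\cap I|\ge(\alpha-\epsilon)|I|,$$
that has this property. If $\Phi$ is analytic near the disc $|z|\le L$, vanishes to order at least $m$ on $G$, and satisfies
$$\log|\Phi(z)|\le m\big(\pi(\alpha-3\epsilon)|\operatorname{Im}z|+cL\big)$$
on that disc, then $\|\Phi\|_I\le e^{-cmL}$.

*Proof.* Choose an integer $K$ with $(1+\log K)/K\le\epsilon$. Start with $J=[-L,L)$ and cut $J$ into $2K+1$ equal half-open pieces. If $G$ has density below $\alpha-\epsilon$ in one piece, then its density in another exceeds its density in $J$ by at least $\epsilon/(2K)$. In that case replace $J$ by the denser piece and repeat.

Densities are at most 2 on intervals of length at least one. For large $L$ the process therefore stops within $4K/\epsilon$ steps. All pieces then have density at least $\alpha-\epsilon$. Let $h$ be their length and $I$ the middle piece. With $c=\epsilon(2K+1)^{-1-4K/\epsilon}$ we have $cL\le\epsilon h$.

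Let $x\in I$. For $h\le s\le Kh$, at least $(\alpha-\epsilon)(2s-2h)$ points of $G$ lie within distance $s$ of $x$. The disc of radius $Kh$ about $x$ lies in $|z|\le L$. Jensen's formula on it gives
$$\frac{\log|\Phi(x)|}m\le cL+2(\alpha-3\epsilon)Kh-(\alpha-\epsilon)\int_h^{Kh}\frac{2s-2h}s\,ds\le cL-2\epsilon Kh\le-cL .\qquad∎$$

We now show that the approximate solutions of a differential equation lie locally near a few families of bounded dimension. For exact solutions, the corresponding Taylor recursion is classical and is used for decoding in [8].

**Lemma V.3 (Approximate solutions).** Fix $d,D,c_1,C_1$ with $c_1>0$. There is $C_2$ such that the following holds for integers $\kappa\ge2$ and $L\ge\kappa^{C_2}$. Let $0\ne Q\in\mathbb Q[z,Y_0,\dots,Y_d]$ have $\deg_zQ\le C_1L$ and $\deg_YQ\le D$. In time polynomial in $L$ and the length of $Q$, one can compute $O(1)$ rational maps $g=(g_0,\dots,g_\kappa)$ of $(z,Y_0,\dots,Y_d)$, of degree $L^{O(1)}$, with this property.

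Let $I=[x,x+1]$. Let $F$ be analytic near the disc $|z-x|\le L$, real on its real points, and bounded on it by $e^{4L}$. Suppose that
$$\|F\|_I\le2,\qquad\|Q[F]\|_I\le e^{-c_1L}\|Q\|_I .$$
Then one of the maps is defined at a real point $(z_0,y)$ with $z_0\in I$ and
$$|g_i(z_0,y)-F^{(i)}(z_0)|\le2e^{-\sqrt L}\qquad(0\le i\le\kappa).$$

*Proof.* **The maps.** Let $\mathcal P$ consist of $Q$ and all polynomials obtained from it by repeatedly differentiating in a variable $Y_j$ or taking the coefficient of a power of a variable $Y_j$. Its cardinality $H$ is bounded in terms of $d$ and $D$.

Let $P\in\mathcal P$ involve some $Y$-variable, let $Y_j$ be the last one, and put $P_*=\partial P/\partial Y_j$. For the total derivative $\mathcal D=\partial_z+\sum_{i\ge0}Y_{i+1}\partial_{Y_i}$ and $s\ge1$,
$$\mathcal D^sP=P_*Y_{j+s}+R_s(z,Y_0,\dots,Y_{j+s-1}), \tag{2}$$
where $R_s$ is a polynomial of degree at most $D$ in $Y$. Where $P_*\ne0$, define
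$$\mathcal E=\partial_z+\sum_{i<j}Y_{i+1}\partial_{Y_i}-\frac{R_1}{P_*}\partial_{Y_j},\qquad g_i=\mathcal E^iY_0 .$$
Then $g_i=Y_i$ for $i\le j$, and $\mathcal EP=0$. The chain rule gives
$$P_*g_{j+s}+R_s(z,g_0,\dots,g_{j+s-1})=0 . \tag{3}$$
By the quotient rule, $P_*^{2s-1}g_{j+s}$ is a polynomial. Its degree and coefficient length grow by a polynomially bounded amount at each step. The number of variables is fixed, so the maps can be computed as claimed.

**Choice of a map.** For the analysis, scale $Q$ so that $\|Q\|_I=1$. Let $p$ be the Taylor polynomial of $F$ at $x$ of degree $L$. By Cauchy's estimates, the derivatives of $F-p$ of order at most $\kappa+d$ are at most $L^{-L/3}$ on $I$. Hence $\|p\|_I\le3$ and $\|Q[p]\|_I\le e^{-c_1L/2}$. Polynomials in $z$ now have degree $O(L)$, so by Markov's inequality each differentiation costs a factor at most $L^3$ on $I$.

Put $\Lambda=2\kappa+1$. By the pigeonhole principle there is $\gamma\in\{\sqrt L\,\Lambda^i:0\le i\le H\}$ such that every $P\in\mathcal P$ is either

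- *small*, meaning $\|P[p]\|_I<e^{-\Lambda\gamma}$, or
- *large*, meaning $\|P[p]\|_I\ge e^{-\gamma}$.

For large $C_2$ we have $\Lambda\gamma<c_1L/2$, so $Q$ is small.

We claim that some small $P$ has large $P_*$. Suppose not, and let $P$ be small with last variable $Y_j$. Then all $\partial_{Y_j}^iP$ are small. The coefficient of $Y_j^s$ in $P$ equals
$$\sum_{i\ge s}\binom is\frac{\partial_{Y_j}^iP}{i!}(-Y_j)^{i-s}.$$
On substituting $p$, it has norm at most $L^{O(1)}e^{-\Lambda\gamma}<e^{-\gamma}$, so it too is small. Starting from $Q$ and removing the variables one at a time, we find that every coefficient $q(z)$ of $Q$ is small. This contradicts $\|Q\|_I=1$.

**The error.** Take such a $P$, and choose $z_0\in I$ with $|P_*[p](z_0)|\ge e^{-\gamma}$. Put $y_i=p^{(i)}(z_0)$ and $y=(y_0,\dots,y_d)$. For $s\le\kappa$, the value of (2) at the derivatives of $p$ is $(P[p])^{(s)}(z_0)$, of modulus at most $L^{3\kappa}e^{-\Lambda\gamma}$.

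The relevant $|y_i|$ are at most $L^{O(\kappa)}$, as is the sum of the moduli of the coefficients of $R_s(z_0,\cdot)$. Since $R_s$ has bounded degree in $Y$, its Lipschitz constant within distance one of $(y_i)$ is also $L^{O(\kappa)}$. Let $\Delta_s=\max_{i\le j+s}|g_i(z_0,y)-y_i|$. Comparison with (3) gives
$$\Delta_0=0,\qquad\Delta_s\le e^\gamma L^{O(\kappa)}\big(\Delta_{s-1}+e^{-\Lambda\gamma}\big)$$
as long as $\Delta_{s-1}\le1$. For large $C_2$, $2L^{O(\kappa)}\le e^\gamma$. Induction gives $\Delta_s\le e^{(2s-\Lambda)\gamma}\le e^{-\sqrt L}$ for $s\le\kappa$. Returning from $p$ to $F$ proves the lemma. ∎

## VI. Local list recovery of band-limited signals

This section uses no recurrence and no arithmetic assumption on the signal. It applies in particular to every real signal bounded by one with spectrum in $[-\pi\vartheta,\pi\vartheta]$.

**Theorem VI.1 (Local list recovery).** There is $C$ such that the following holds for integers $k\ge2$ and $L\ge k^C$. From rationals $f_{-L},\dots,f_{L-1}$ one can compute in polynomial time at most $L^C$ pairs $(x,\hat f)$, with $x\in[-L,L]$ an integer and $\hat f\in\mathbb Q^{k+1}$, that have this property.

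Let $F$ be analytic near the disc $|z|\le2L$, real on its real points, and satisfy $|F(z)|\le e^{\pi\vartheta|\operatorname{Im}z|}$ on it. Suppose that $|F(t)-f_t|\le e^{-7L}$ for at least $2(\vartheta+\varepsilon)L$ integers $t\in[-L,L)$. Then some pair satisfies
$$|F(x+j)-\hat f_j|\le2^{-k}\qquad(0\le j\le k).$$

The parameters are chosen in this order. Put $\epsilon=\varepsilon/10$ and take $c$ from Lemma V.2. Choose $0<\mu\le\epsilon$ with
$$2\mu\log\frac{24}{\epsilon c}\le\frac c2 , \tag{4}$$
and take $d,m$ from Lemma V.1. Put $l=C_3k$ for a large integer constant $C_3$, and $\kappa=40l$. Let $\psi$ be a rational-valued step function, constant between consecutive integers, with $3e^{\pi\vartheta s}\le\psi(s)\le100e^{\pi\vartheta s}$ for $0\le s\le l$.

**Algorithm 1: Local list recovery**

1. Compute $Q$ by Lemma V.1, and its maps $g$ by Lemma V.3.
2. For each $g$, form the family of polynomials
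$$p_\omega(z)=\sum_{i=0}^\kappa g_i(\omega)\frac{(z-z_0)^i}{i!},\qquad\omega=(z_0,y)\in\mathbb R^{d+2}.$$
3. For each integer $x$ with $|x|\le L-l$, call $\omega$ *admissible* if $g$ is defined there and $|p_\omega(z)|\le\psi(|\operatorname{Im}z|)$ for $|z-x|\le l$. Its *pattern* is the set of integers $t\in[x-l,x+l)$ with $|p_\omega(t)-f_t|\le2^{-11l}$. Find one admissible $\omega$ for every pattern that occurs.
4. For each chosen $\omega$ and each integer $x'\in[x-l,x+l-k]$, return $x'$ with the values $p_\omega(x'),\dots,p_\omega(x'+k)$, rounded within $2^{-k-1}$.

*Proof of Theorem VI.1.* After clearing denominators, Step 3 involves $L^{O(1)}$ polynomials of degree $L^{O(1)}$ in the $d+4$ real variables $\omega,\operatorname{Re}z,\operatorname{Im}z$. Admissibility and the pattern are constant on the cells that a cylindrical decomposition induces in $\omega$-space. This gives the bounds on time and list length.

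**Exact agreement.** On $|z|\le2L$, the moduli of the Lagrange basis polynomials for the nodes $-L,\dots,L-1$ sum to at most
$$\frac{(6L)^{2L-1}}{(2L-1)!}\le e^{6L}. \tag{5}$$
Let $G$ be the set of approximate agreements, and put $\alpha=\vartheta+\varepsilon$. By (5), adding to $F$ a real polynomial of modulus at most $e^{-L}$ on the disc gives a function $F_1$ with $F_1(t)=f_t$ on $G$. It satisfies $|F_1(z)|\le2e^{\pi\vartheta|\operatorname{Im}z|}$.

**The key equation holds approximately.** For the analysis, scale $Q$ so that its largest coefficient, as a polynomial in $z/L$ and $Y$, has modulus one. By Cauchy's estimates,
$$|Q[F_1](z)|\le O(L)\,e^{\pi\vartheta(1+\mu)m|\operatorname{Im}z|}\qquad(|z|\le L).$$
This function vanishes to order at least $m$ on $G$, and $\vartheta(1+\mu)\le\alpha-3\epsilon$. Lemma V.2 gives an interval $I$ with $\|Q[F_1]\|_I\le e^{-cmL}$.

**A good position.** Let $X$ be the set of integers $x$ with $[x-l,x+l]\subseteq I$ and
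$$|G\cap[x-l,x+l)|\ge2l(\alpha-3\epsilon). \tag{6}$$
Since $G$ has density at least $\alpha-\epsilon$ in $I$, double counting gives $|X|\ge2\epsilon|I|-O(l)\ge\epsilon cL$.

Apply the Bernstein and Remez inequalities to a coefficient $q(z)$ of $Q$ containing the largest coefficient, with $E=\bigcup_{x\in X}[x,x+1]$. By (4), some $x\in X$ has
$$\|Q\|_{[x,x+1]}\ge(\epsilon c/24)^{2\mu mL}\ge e^{-cmL/2}.$$
Thus Lemma V.3 applies to $F_1$ at $x$, with $c_1=c/2$. Let $g$ and $\omega$ be the map and point that it provides. Cauchy's estimates on the circle of radius $2(l+1)$ about $z_0$ give
$$|p_\omega(z)-F_1(z)|\le2e^{l+1-\sqrt L}+2e^{2\pi(l+1)}2^{-40l}\le2^{-11l}\qquad(|z-x|\le l).$$
So $\omega$ is admissible, and its pattern contains $G\cap[x-l,x+l)$.

**The chosen representative is accurate.** Let $\omega^*$ be the point chosen for this pattern. Then $|p_{\omega^*}-F_1|\le2^{-11l}\le e^{-7l}$ on $G\cap[x-l,x+l)$. By (5) with $l$ in place of $L$, subtracting a polynomial of modulus at most $e^{-l}$ makes this difference vanish on that set. The result is bounded by $103e^{\pi\vartheta|\operatorname{Im}z|}$ on $|z-x|\le l$.

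Apply Lemma V.2 on this disc with multiplicity one, using (6) and $\vartheta\le\alpha-6\epsilon$. On some subinterval of $[x-l,x+l)$ of length at least $cl$,
$$|p_{\omega^*}-F|\le e^{-cl}+e^{-l}+e^{-L}.$$
For large $C_3$, this interval contains $k+1$ consecutive integers and the error is at most $2^{-k-1}$. Step 4 returns the required pair. ∎

## VII. Attack correction algorithms

### A. List correction for one sensor

Theorem VI.1 sees only the modes of nearly largest modulus. We identify those exactly, subtract them, and continue.

Let $b_1$ be a fixed power of $b$, large enough that every trajectory of size at most $b$ has the following properties.

- Its poles have modulus in $[2^{-b_1},2^{b_1}]$.
- It is annihilated by a nonzero integer polynomial of degree at most $b_1$ with coefficients of modulus at most $2^{b_1}$.
- Every subsum of (1) over a set of poles closed under conjugation over $\mathbb K$ has size at most $b_1$.

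The estimates below concern only trajectories and recurrences whose bit length is bounded by a fixed power of $b_1$. Take for $B$ a sufficiently large power of $b$, and put $S=T^B$. The following then hold for all of them.

- **(F1)** Every nonzero coefficient has modulus at least $1/S$, and $\sum_\lambda|p_\lambda(z)|\le S$ for $|z|\le2T$.
- **(F2)** Let $v$ be any complex solution of such a recurrence, of degree $s$ and with nonzero constant term. For $0\le x\le T$ and $h\in\{1,1/s\}$, every coefficient $\alpha$ of $v$ at $\lambda$ satisfies
$$|\alpha|\,|\lambda|^x\le S\max_{0\le j<s}|v(x+jh)| .$$
- **(F3)** A coefficient at $\lambda$ of such a trajectory lies in $\mathbb K(\lambda)$. It can be found exactly in polynomial time from $\lambda$ and an approximation within $1/S$.

These facts and the existence of $b_1$ are routine height estimates [19, Ch. 3]. Poles, their differences and the partial fraction coefficients have degree and logarithmic height $b^{O(1)}$. Liouville's inequality gives (F1), and separates distinct poles, and hence their $s$-th roots, by $2^{-b^{O(1)}}$. Cramer's rule for the confluent Vandermonde matrix gives (F2), where moving the origin from $x$ to $0$ costs a factor $T^{O(s)}$. For (F3), as in [14], lattice reduction finds a short approximate integer relation between the coefficient and a $\mathbb Q$-basis of $\mathbb K(\lambda)$, and Liouville's inequality forces it to be exact.

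Assume from now on that $T$ is at least a sufficiently large power of $b$. Put
$$T_0=\lceil\varepsilon T/4\rceil,\qquad\nu=\Big\lfloor\frac{T_0}{10\log S}\Big\rfloor,\qquad\varrho_i=2^{b_1}(1+1/\nu)^{-i}.$$
Then
$$(\varrho_i/\varrho_{i+1})^{T_0}\ge S^5,\qquad(\varrho_i/\varrho_{i+1})^T\le S^{80/\varepsilon}. \tag{7}$$
Let $i_*=O(b_1T)$ be the first index with $\varrho_{i_*}<2^{-b_1}$.

For a trajectory $v$ with values in $\mathbb K$, let $v^{\langle i\rangle}$ be the subsum of (1) over the poles that have a $\mathbb K$-conjugate of modulus greater than $\varrho_i$. A target $u$ has $u^{\langle0\rangle}=0$ and $u^{\langle i_*\rangle}=u$. By (F1),
$$|(u-u^{\langle i\rangle})(z)|\le S\varrho_i^{\operatorname{Re}z}e^{\pi\vartheta|\operatorname{Im}z|}\qquad(\operatorname{Re}z\ge0,\ |z|\le2T). \tag{8}$$

**Lemma VII.1 (Recovery of the next modes).** From $r$, an index $i<i_*$ and a trajectory $v$ of size at most $b_1$, one can compute in polynomial time at most $T^{O(1)}$ trajectories. They include $u^{\langle i+1\rangle}$ for every target $u$ with $u^{\langle i\rangle}=v$.

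*Proof.* Put $L=\lfloor\varepsilon T/20\rfloor$ and $k=\lceil C_4\log S\rceil$, where $C_4$ is a large constant. Tile $[T_0,T)$ by blocks $[t_0-L,t_0+L)$, leaving fewer than $2L$ instants uncovered. Write $\varrho=\varrho_i$. On every block, run Algorithm 1 with $\varepsilon/2$ in place of $\varepsilon$ on the data
$$(r-v)(t_0+t)\,\varrho^{-t_0-t}/S,$$
rounded within $e^{-7L}$. Its requirement on $L$ and $k$ follows from our assumption on $T$.

Let $u$ be a target with $u^{\langle i\rangle}=v$, and put $w=u-v$. In some block, $u$ agrees with $r$ on a fraction at least $\vartheta+\varepsilon/2$. By (8), Theorem VI.1 applies there to $F(z)=w(t_0+z)\varrho^{-t_0-z}/S$. After rescaling, one returned pair gives an integer $x\in[0,T]$ and rationals $\omega_j$ with
$$|\omega_j-\varrho^{-x}w(x+j)|\le\Delta:=S^22^{-k}\qquad(0\le j<2b_1).$$
We show how to obtain $u^{\langle i+1\rangle}$ from this pair. The same computation is tried on every pair, and abandoned if it fails or exceeds its polynomial time bound.

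Consider the lattice of vectors
$$\Big(q_0,\dots,q_{b_1},\ \big(\Delta^{-1}\textstyle\sum_sq_s\omega_{s+j}\big)_{0\le j<b_1}\Big),\qquad q_s\in\mathbb Z .$$
The integer annihilator of $u$ also annihilates $w$, and gives a vector of length $2^{O(b_1)}$. Lattice reduction therefore finds a nonzero $q(\xi)=\sum q_s\xi^s$, with coefficients of modulus $2^{O(b_1)}$, such that
$$|(q(\sigma)w)(x+j)|\le S\Delta\varrho^x\qquad(0\le j<b_1).$$
The bound on the length of $q$ does not depend on $B$. By (F1) and (F2), every pole $\lambda$ of $q(\sigma)w$ satisfies
$$|\lambda/\varrho|^x\le S^3\Delta . \tag{9}$$
Let $w'$ be the sum of the terms $p_\lambda(t)\lambda^t$ of $w$ that $q(\sigma)$ annihilates. By (9) and (F1),
$$|(w-w')(x+j)|\le S^5\Delta\varrho^x\qquad(0\le j<b_1).$$

Remove any factors $\xi$ from $q$. Let $\hat w$ solve $q(\sigma)\hat w=0$ with $\hat w(x+j)=\varrho^x\omega_j$ for $0\le j<\deg q$. By (F2), each coefficient $\alpha$ of $\hat w-w'$ at $\lambda$ satisfies
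$$|\alpha|\,|\lambda/\varrho|^x\le2S^6\Delta . \tag{10}$$

If $|\lambda|>\varrho_{i+1}$, then $|\lambda/\varrho|^x\ge S^{-80/\varepsilon}$ by (7). Take $C_4$ so large that $2S^{7+80/\varepsilon}\Delta<1$. By (9), every term of $w$ with such a pole belongs to $w'$. By (10), the coefficients of $w$ at every such root of $q$ are known within $1/S$, and (F3) recovers them exactly. They are zero if the root is not a pole of $w$.

Finally, factor $q$ over $\mathbb K$. For each distinct irreducible factor having a root of modulus greater than $\varrho_{i+1}$, choose one such root $\lambda$ and form $\operatorname{Tr}_{\mathbb K(\lambda)/\mathbb K}(p_\lambda(t)\lambda^t)$. These traces sum to $u^{\langle i+1\rangle}-v$. ∎

**Algorithm 2: List correction for one sensor**

1. Start a tree with root $0$ at level $0$, and attach to it the set $G(0)=\{T_0,\dots,T-1\}$.
2. For $i=0,\dots,i_*-1$, apply Lemma VII.1 to every node $v$ at level $i$. Make each distinct output $v'$ a child of $v$ if it has band $\vartheta$ and size at most $b_1$, if $(v')^{\langle i\rangle}=v$, and if the set
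$$G(v')=\{t\in G(v):|r(t)-v'(t)|\le S\varrho_{i+1}^t\}$$
has at least $(\vartheta+\varepsilon/2)T$ elements.
3. Return the nodes at level $i_*$ that are targets.

**Theorem VII.2 (List correction above the Nyquist density).** There is $C=C(\vartheta,\varepsilon,\mathbb K)$ such that, for $b\ge2$ and $T\ge b^C$, Algorithm 2 runs in polynomial time. It returns exactly the scalar trajectories of band $\vartheta$ and size at most $b$ that agree with $r$ at $(\vartheta+\varepsilon)T$ or more instants. There are at most $T^C$ of them.

*Proof.* Let $u$ be a target. By (8), the inequality defining $G(u^{\langle i\rangle})$ holds at every $t\ge T_0$ where $u$ and $r$ agree. Lemma VII.1 and induction show that $u^{\langle i\rangle}$ is a node at level $i$. So $u$ is returned.

The tests need only factorization and comparisons of algebraic numbers of polynomial length. It remains to bound the number of nodes. The argument is in the spirit of the tree counts for interleaved codes in [16].

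Let $v,v'$ be nodes at level $i+1$ with different parents. We claim that
$$|G(v)\cap G(v')|\le\vartheta T+2b_1+1 . \tag{11}$$
Since $v^{\langle i\rangle}\ne(v')^{\langle i\rangle}$, the difference $v-v'$ has a pole of modulus greater than $\varrho_i$. If (11) fails, Corollary IV.2 gives an interval $[x,x+1]\subseteq[T_0,T]$ on which $|(v-v')(z)|\le2S\varrho_{i+1}^z$. Then (F1) and (F2) give
$$S^{-1}\varrho_i^x\le2S^2\max(1,\varrho_{i+1})\,\varrho_{i+1}^x\le S^3\varrho_{i+1}^x .$$
This contradicts (7), and proves the claim.

Call a node $p$ a *fork* if at least two of its children have children. For any grandchild $v$ of a fork $p$, there is another grandchild $v'$ with a different parent. Both $G(v)$ and $G(v')$ lie in $G(p)$, so (11) yields
$$|G(v)|\le|G(p)|-|G(v')|+|G(v)\cap G(v')|\le|G(p)|-\varepsilon T/4 .$$
Consider a node that has a child. Its proper ancestors include at most $4/\varepsilon$ forks at even levels and at most $4/\varepsilon$ at odd levels. At every other ancestor, exactly one child has children.

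Let $M=T^{O(1)}$ bound the number of children of a node. Each level then contains at most $M^{8/\varepsilon}$ nodes with children, and so at most $M^{1+8/\varepsilon}$ nodes in all. There are $O(b_1T)$ levels. ∎

### B. List correction for a maximally secure system

**Theorem VII.3.** Let $\Sigma$ be maximally secure and $T\ge b^C$. From $R$, $b$ and $r$, one can compute in polynomial time a list of at most $NT^C$ elements of $\mathcal B$ with this property. It contains every $y\in\mathcal B$ whose components have size at most $b$ and which, on at least one sensor, agrees with $r$ at $(\vartheta+\varepsilon)T$ or more instants. The agreement condition holds whenever
$$\operatorname{wt}_T(r-y)\le N(1-\vartheta-\varepsilon)T .$$

*Proof.* Run Algorithm 2 on every sensor. Since $\delta=N$, each map $y\mapsto y_i$ is injective on $\mathcal B$. So each returned trajectory extends to at most one element of $\mathcal B$. The extension is given by the observers of [1], and can be computed by linear algebra in the $Nn$-dimensional space $(\ker\det R(\sigma))^N$. The last assertion follows by averaging over the sensors. ∎

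If in addition $\operatorname{wt}_T(r-y)<d_T/2$, then $y$ is the member of the list closest to $r$.

For larger attacks, a few trusted samples resolve the list. When $n\le(1-\vartheta)T/2$, distinct members differ in at least a fraction $(1-\vartheta)/2$ of the positions. Verifying $O(\log(NT))$ positions, chosen at random after the attack, therefore removes all false members with probability at least $1-1/T$.

**Corollary VII.4 (Real initial states).** Let $\Sigma$ be maximally secure, and let the rational number $\varrho$ bound the moduli of its poles. Let $R$ and $\varrho$ have bit length at most $b$, let $r$ be rational, and let $T\ge b^C$ with $C$ large enough. One can compute in polynomial time a list of vectors with this property. Suppose that a real $y\in\mathcal B$ has all entries of $y(0),\dots,y(n-1)$ in $[-1,1]$, and that some sensor $i$ satisfies
$$|r_i(t)-y_i(t)|\le e^{-T}\varrho^t$$
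at $(\vartheta+\varepsilon)T$ or more instants. Then the list contains a vector within $2^{-b}\varrho^T$ of $y(T)$.

*Proof.* By (F2) at $x=0$, the coefficients of $y_i$ have modulus at most $S$. Use the blocks of Lemma VII.1 on every sensor. On some block, Theorem VI.1 applies to $y_i(t_0+z)\varrho^{-t_0-z}/S^2$. It gives $n$ consecutive values of $y_i$, starting at some $x\le T$, within $S^{O(1)}2^{-k}\varrho^x$.

Continue these values by the recurrence $\det R$. By (F2), the error at times $t\in[x,2T]$ is at most $S^{O(1)}2^{-k}\varrho^t$. By maximal security [1], every output equals $p(\sigma)y_i$ for a polynomial $p$ of degree less than $n$. This $p$ is found by linear algebra and has length $b^{O(1)}$. A large enough $C_4$ gives the stated accuracy. ∎

### C. List correction for the general case

**Theorem VII.5.** Let $\Sigma$ have known security index $\delta$, and let $T\ge b^C$. All $y\in\mathcal B$ with components of size at most $b$ and
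$$\operatorname{wt}_T(r-y)\le\delta(1-\vartheta-\varepsilon)T$$
can be listed in time $\binom N{\delta-1}T^{C(N+1-\delta)}$ times a polynomial in the input length. This is polynomial time when $N-\delta$ is bounded.

*Proof.* At most $\delta-1$ sensors have more than $(1-\vartheta-\varepsilon)T$ altered samples. So for at least $N+1-\delta$ sensors, the list from Algorithm 2 contains the true output. Any $N+1-\delta$ components determine an element of $\mathcal B$. Try every set of that many sensors and every choice from their lists, extend by linear algebra, and test the size and the weight. ∎

### D. Comparison with the literature

For fixed attacked sensors, [2] characterizes unique recovery and [1] achieves it by voting. Mao et al. [3] prove that the general reconstruction problem is NP-hard, and give a polynomial algorithm when all eigenvalues have geometric multiplicity one. Altering one sample of every sensor already takes an attack outside these guarantees.

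Chang, Hu and Tomlin [4] prove uniqueness under moving attacks for distinct positive eigenvalues, and propose an $\ell_1$ decoder. They allow attacks on fewer than half of the sensors. Such systems have $\vartheta=0$. When they are maximally secure, Theorem VII.3 allows any fixed fraction below one of all samples to be forged, at the price of a list and a window that depends on $b$.

The closest work on one sensor is that of Kaltofen and Pernet [5], where the recurrence is also unknown. For order $n$, their list decoder looks for an error-free arithmetic progression of length $2n$. They construct error patterns of density $O((\log T)/n)$ that meet every such progression. For positive real evaluation points, they note the lack of a polynomial-time decoder even up to half the minimum distance [5, Remark 3]. Theorem VII.2 tolerates error density $1-\vartheta-\varepsilon$ independently of the order. It needs much longer windows, and does not settle their question at the shortest possible length.

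For band-limited signals, $\ell_1$ recovery [17] requires the errors to be locally sparse. The fitting algorithms of [18] assume randomly placed outliers. Both tolerate far more noise than Theorem VI.1, which instead allows a majority of arbitrarily placed errors.

## VIII. Examples

### A. Example 1

Take the first example of [1]. Its trajectories are $y=(u,\sigma u,\sigma^2u)$ with
$$(\sigma-\tfrac12)(\sigma^2-\sigma+1)u=0 .$$
Here $N=\delta=3$ and $\vartheta=1/3$. The system corrects any attack on one fixed sensor.

The periodic solution $u=0,1,1,0,-1,-1,\dots$ gives a trajectory $y^*$ with exactly two nonzero entries at every instant. Setting one of them to zero at every instant produces a signal equally close to $y^*$ and to $0$. One moving attacked sensor thus defeats unique correction. With two, every multiple of $y^*$ explains the received signal $r=0$.

Theorem VII.3 gives polynomial-time list correction of outputs of size at most $b$ for any fixed average below two attacked sensors per instant. For this system the threshold is exact, with $\mathbb K=\mathbb Q$.

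### B. Example 2

Let $\vartheta=s/m$ with integers $0<s<m$, let $\mathbb K=\mathbb Q(\cos\frac\pi{2m})$, and put
$$u(t)=\prod_{j=0}^{s-1}\sin\frac{\pi(t-j)}m .$$
Its poles are among the numbers $e^{i\pi(s-2j)/m}$, $0\le j\le s$, so it has band $\vartheta$. If $m$ divides $T$, it vanishes at exactly $\vartheta T$ instants of the window.

All integer multiples of $u$ agree with $r=0$ at those instants, and $2^{\Omega(b)}$ of them have size at most $b$. For $T$ polynomial in $b$, no list of polynomial length contains them all. Hence Theorem VII.2 fails with $\varepsilon=0$.

For any $1\le\delta\le N$, let $\delta$ sensors carry the same solution of the minimal recurrence of $u$, and let the others be zero. This system has security index $\delta$ and a line of trajectories whose nonzero members have weight $\delta(1-\vartheta)T$. So the thresholds in Theorems IV.3, VII.3 and VII.5 are asymptotically sharp as bounds in terms of $\delta$ and $\vartheta$.

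## IX. Conclusions and future work

For noise-free outputs with a finite description and nonzero poles in a sector, genuine samples at any fixed density above the Nyquist density suffice for polynomial-time list correction on a polynomial window. For maximally secure systems, this brings efficient correction arbitrarily close to the worst-case limit of detection.

The exponents obtained here are far too large for practical use, and reducing them is the first open problem. Others are exact recovery with a window that depends only on the order, polynomial-time correction for wider classes of systems with large $N-\delta$, and guarantees under noise that is not exponentially small.

## References

[1] Z. Tang, M. Kuijper, M. Chong, I. Mareels and C. Leckie, "Linear system security—detection and correction of adversarial attacks in the noise-free case," arXiv:1711.05400, 2017.

[2] H. Fawzi, P. Tabuada and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Automat. Control* 59, 2014.

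[3] Y. Mao, A. Mitra, S. Sundaram and P. Tabuada, "On the computational complexity of the secure state-reconstruction problem," arXiv:2101.01827, 2021.

[4] Y. H. Chang, Q. Hu and C. J. Tomlin, "Secure estimation based Kalman filter for cyber-physical systems against adversarial attacks," arXiv:1512.03853, 2015.

[5] E. L. Kaltofen and C. Pernet, "Sparse polynomial interpolation codes and their decoding beyond half the minimal distance," arXiv:1403.3594, 2014.

[6] V. Guruswami and M. Sudan, "Improved decoding of Reed–Solomon and algebraic-geometry codes," *IEEE Trans. Inform. Theory* 45, 1999.

[7] J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang and K. Z. Zheng, "Algorithmic list decoding of Reed–Solomon codes up to capacity in the low-rate regime," preprint, 2026. (Bibliographic details from memory; no result of it is assumed here.)

[8] S. Kopparty, "List-decoding multiplicity codes," *Theory of Computing* 11, 2015.

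[9] M. Voorhoeve, "On the oscillation of exponential polynomials," *Math. Z.* 151, 1976.

[10] L. Y. Wang, C. Li, G. G. Yin, L. Guo and C.-Z. Xu, "State observability and observers of linear-time-invariant systems under irregular sampling and sensor limitations," *IEEE Trans. Automat. Control* 56, 2011.

[11] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

[12] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[13] A. K. Lenstra, H. W. Lenstra and L. Lovász, "Factoring polynomials with rational coefficients," *Math. Ann.* 261, 1982.

[14] R. Kannan, A. K. Lenstra and L. Lovász, "Polynomial factorization and nonrandomness of bits of algebraic and some transcendental numbers," *Math. Comp.* 50, 1988.

[15] A. K. Lenstra, "Factoring polynomials over algebraic number fields," *Proc. EUROCAL*, 1983.

[16] P. Gopalan, V. Guruswami and P. Raghavendra, "List decoding tensor products and interleaved codes," *SIAM J. Comput.* 40, 2011.

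[17] D. L. Donoho and B. F. Logan, "Signal recovery and the large sieve," *SIAM J. Appl. Math.* 52, 1992.

[18] V. Guruswami and D. Zuckerman, "Robust Fourier and polynomial curve fitting," *Proc. FOCS*, 2016.

[19] M. Waldschmidt, *Diophantine Approximation on Linear Algebraic Groups*, Springer, 2000.
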